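\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\sym}{Sym}

\begin{document}

\title{Interactive Private Computation of Arbitrary Functions of Non-Linearly Encoded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known schemes for Private Computation on $[N,K]$ MDS-coded data with $T$ colluding servers need $N>G(K-1)+T$ servers to evaluate polynomials of degree $G$ at a non-vanishing rate. We remove the dependence on the degree, using non-linear storage, interactive queries, and a number of records exponential in the record length $M$. For every $N\geq K+T$ we construct a systematic code, MDS up to a factor $1+O((\log M)/M)$ in storage, on which an arbitrary function can be $T$-privately evaluated on all records. The rate is in general very small, but it stays bounded away from zero as $M\to\infty$, and this is impossible with fewer servers. For $T=1$, a second construction has asymptotic rate $1-K/N$, the same as Private Information Retrieval. Its code can be decoded from any $K$ cyclically consecutive servers, and the rate is optimal among such codes with asymptotically minimal storage. The code can be taken asymptotically MDS if $K=2$ or $N=K+1$. In the same model, linear codes which encode each row separately need the storage of $(T+1)$-fold replication to achieve any non-vanishing rate.
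\end{abstract}

\section{Introduction}

\subsection{Background and Summary of Results}

In Private Information Retrieval (PIR) \cite{chor}, a user fetches a file from a group of servers while hiding which file it is. Private Computation (PC) \cite{sjpc,miro} replaces the file by a function of the data. Suppose that the data is stored with a linear $[N,K]$ MDS code and that any $T$ servers may collude. As the number of files grows, the PIR capacity for $T=1$ tends to $1-K/N$ \cite{bu}, and Reed-Solomon codes allow the rate $1-(K+T-1)/N$ whenever $N\geq K+T$ \cite{fghk}.

Karpuk \cite{karpuk} asked what happens for non-linear functions. He showed that on replicated data, arbitrary functions can be computed at the asymptotic PIR rate. On coded data his scheme handles polynomials of degree $G$ provided that
\begin{equation}\label{barrier}
N>G(K-1)+T.
\end{equation}
The rate was later improved in \cite{rk,obead,zhu}, reaching $1-(G(K-1)+T)/N$ in \cite{zhu}, but all of these schemes need (\ref{barrier}) to keep the rate from vanishing as the number of variables grows. The term $G(K-1)$ also governs Lagrange coded computing \cite{lcc}. An arbitrary function has degree growing with the number of variables, so with these methods no fixed number of MDS-coded servers suffices once $K\geq2$.

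We show that (\ref{barrier}) is not inherent in coded storage. Our data consists of $K$ columns of $L$ records, each record having $M$ symbols, and the user evaluates secret functions on every record. We let $M\to\infty$ and allow queries to depend on earlier responses. Our constructions take $L$ exponential in $M$, and each server stores $L(M+O(\log M))$ symbols, against $LM$ for an MDS code. The results are as follows.

\begin{enumerate}
\item For every $N\geq K+T$ there is a systematic code, decodable from any $K$ servers, on which \emph{every} function can be computed $T$-privately at a rate bounded away from zero (Theorem \ref{thm:main}). The general lower bound on the rate is very small. For $N=K+1$ and $T=1$ the asymptotic rate is $1/N$.
\item For $T=1$ and every $N>K$, there is a code, decodable from any $K$ cyclically consecutive servers, on which every function can be computed at asymptotic rate $1-K/N$ for uniformly random data. If $K=2$ or $N=K+1$, any $K$ servers can decode (Theorem \ref{thm:rate}).
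\item With $L(M+o(M))$ symbols per server, the number of servers in the first result is optimal, and so is the rate in the second among codes with the stated decoding property (Theorem \ref{thm:converse}).
\item Under the same privacy requirement, the rate vanishes for systematic linear MDS codes with $K\geq2$, and for linear codes which encode rows separately with overhead at most $T+1-\epsilon$ (Theorem \ref{thm:linear}).
\end{enumerate}

The first two results are the main contribution, and they rest on one observation. Linear combinations of records commute only with linear functions, whereas \emph{permutations} of records commute with all functions. If $L$ is slightly larger than the number of possible records, then the permutation which sorts a column carries almost all of its information, and takes hardly more space than the column. We therefore compute parities in the symmetric group.

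Several ingredients have precedents. Sun and Jafar \cite{sjmulti} gave a two-server, two-file PIR example in which interaction and non-linear storage together reduce the overhead. Letting a set of servers imitate a replica is the idea behind PIR codes \cite{fvy}, and Zhang and Ge \cite{zg} use all $K$-subsets in this role. Passing a list through the holders of the factors of a permutation is familiar from mix networks and secure shuffling \cite{chaum,lwz}, and Chan and Yeung \cite{cy} used permutations of a type class to represent entropies by groups. We are not aware of an earlier use of sorting permutations as the symbols of a storage code for computation.

\subsection{Some Combinatorial Preliminaries}

We write $[n]=\{1,\ldots,n\}$. Throughout, $\F$ is a field with $q$ elements, and logarithms and entropies are taken to base $q$.

\subsubsection{Permutations}

The group $\sym(\Lambda)$ acts on lists of length $\Lambda$ by $(g\cdot \mathbf{v})_i=\mathbf{v}_{g^{-1}(i)}$. If a function $\rho$ is applied to lists entry by entry, then
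\begin{equation}\label{commute}
\rho(g\cdot\mathbf{v})=g\cdot\rho(\mathbf{v}).
\end{equation}

\subsubsection{Word Codes}

Let $\Gamma$ be a group. An $[N,K]$ \emph{word code} of width $d$ and cost $w$ is a set of codewords $(c_1,\ldots,c_N)\in(\Gamma^d)^N$ with two properties. First, $(c_1,\ldots,c_K)$ takes every value in $(\Gamma^d)^K$. Second, for every $K$-subset $I\subseteq[N]$, each of the $Nd$ entries of a codeword is a word of length at most $w$ in the entries of $(c_n)_{n\in I}$ and their inverses, and the word does not depend on the codeword.

Codes and sharing schemes over non-abelian groups appear in \cite{ddb,cdl}. The construction below is decoded by solving for one unknown at a time, in the spirit of zigzag decoding \cite{sg} and piggybacking \cite{rsr}.

\begin{proposition}\label{prop:word}
For all $N\geq K\geq1$ there are $d$ and $w\leq 2^{2^{O(N^2)}}$ such that every group has an $[N,K]$ word code of width $d$ and cost $w$.
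\end{proposition}
\begin{IEEEproof}
For length $K$ take $d=w=1$. Given an $[n,K]$ word code of width $d$ and cost $w$, we add one coordinate.

Let $A$ range over the $h=\binom{n}{K-1}$ subsets of $[n]$ of size $K-1$. Order each complement $[n]\setminus A$ cyclically, and put $\mathcal{U}=\prod_A([n]\setminus A)$. Let $\sigma_A$ be the bijection of $\mathcal{U}$ which advances the coordinate $u_A$ by one step. A new codeword is built from an arbitrary family $(c^u)_{u\in\mathcal{U}}$ of old ones. Its $j^{th}$ coordinate is $(c^u_j)_u$ for $j\leq n$, and its last coordinate is $(y^u)_u$, where
\begin{equation}\label{newparity}
y^u=\prod_A c^{\sigma_Au}_{u_A}\in\Gamma^d .
\end{equation}
The product is taken in a fixed order. The new width is $d|\mathcal{U}|$, and from a $K$-subset of $[n]$ all entries are words of length at most $hw$.

Now consider $I=A\cup\{n+1\}$. For each $A'\neq A$, the cycle $[n]\setminus A'$ contains an element of $A$. Let $\Phi(u)$ be the sum, over $A'\neq A$, of the number of steps needed to advance $u_{A'}$ into $A$. We show by induction on $\Phi(v)$ that the entries of $c^v$ are words of length at most $(hw)^{\Phi(v)+1}$ in the entries held by $I$.

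Put $u=\sigma_A^{-1}v$, so that $\Phi(u)=\Phi(v)$, and consider the factor of (\ref{newparity}) indexed by some $A'\neq A$. If $u_{A'}\in A$, then $I$ holds this factor. Otherwise $\Phi(\sigma_{A'}u)=\Phi(v)-1$, and the induction hypothesis applies to it. Solving (\ref{newparity}) for the remaining factor $c^v_{u_A}$ therefore gives words of length at most $h(hw)^{\Phi(v)}$. We now know $c^v$ on the $K$-subset $A\cup\{u_A\}$, and the old code gives the rest of $c^v$ at the price of a factor $w$.

Since $\Phi<hn$, the new cost is at most $(hw)^{hn}$. The bound follows by iterating, using $h\leq2^N$.
\end{IEEEproof}

\subsubsection{Spanning Trees}

We also use two families of graphs. The first follows the Euclidean recursion known from burst-erasure codes \cite{ht}. The second is the classical factorization of a complete graph, used for array codes in \cite{xbbw}.

\begin{proposition}\label{prop:trees}
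Let $N\geq K\geq1$.
\begin{itemize}
\item[(i)] There is a multigraph with $K+1$ vertices and a list of $N$ edges, any $K$ cyclically consecutive of which form a spanning tree.
\item[(ii)] Let $p\geq N$ be an odd prime. For $n\in[N]$, let $\mathcal{M}_n$ consist of the $(p-1)/2$ edges $\{a,b\}$ on $\mathbb{Z}/p$ with $a\neq b$ and $a+b=n$. Any two of the $\mathcal{M}_n$ together form a spanning tree.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
For (i) we use induction on $N$, taking a path if $N=K$. Observe that if copies of the first $t$ items of a list are appended to it, then any $t$ cyclically consecutive items of the new list correspond bijectively to $t$ cyclically consecutive items of the old one. If $N\geq2K$, take the graph for $(N-K,K)$ and append edges parallel to its first $K$ edges. If $0<t=N-K<K$, take the graph for $(K,K-t)$, subdivide its first $t$ edges, and append the $t$ new halves. Deleting $t$ cyclically consecutive edges leaves a spanning tree in the old graph, hence also in the new one.

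For (ii), the reflections $a\mapsto n-a$ and $a\mapsto n'-a$ compose to a non-zero translation. So $\mathcal{M}_n\cup\mathcal{M}_{n'}$ is connected, and it has $p-1$ edges.
\end{IEEEproof}

\section{System Model and Problem Statement}

\subsection{Basic Definitions}

A \emph{record} is an element of $\Sigma=\F^M$, and $\mathcal{F}$ is the set of all functions $\Sigma\to\F$. The data is a uniformly random matrix $\X\in\Sigma^{L\times K}$, and $\phi(\X)\in\F^{L\times K}$ denotes the result of applying $\phi\in\mathcal{F}$ to every record. A \emph{storage code} is any injective map $\X\mapsto(Y_1,\ldots,Y_N)$, where $Y_n$ lies in a finite set $\mathcal{Y}_n$ and is held by server $n$. We assume $N\geq K$ and $T\geq1$.

All asymptotic statements refer to $M\to\infty$, with $N$, $K$, $T$, $q$ and the block length $B$ defined below held fixed. The number $L$ may depend on $M$ in any way.

\begin{definition}
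The \emph{excess} of a code is the least $E\geq0$ with $\log|\mathcal{Y}_n|\leq L(M+E)$ for all $n$. Its \emph{overhead} is $\sum_n\log|\mathcal{Y}_n|/(KLM)$. An \emph{information set} is a set of $K$ servers whose contents determine $\X$. The code is \emph{asymptotically MDS} if $E=o(M)$ and every $K$-subset is an information set, and \emph{MDS} if moreover $E=0$. It is \emph{systematic} if $Y_k$ is the $k^{th}$ column of $\X$ for $k\leq K$.
\end{definition}

\begin{definition}
In a \emph{PC scheme} of block length $B$, the user has a request $(\phi_1,\ldots,\phi_B)\in\mathcal{F}^B$ and a finite random seed $r$, independent of the request and of $\X$. At each step the user selects a server $n$ and a query $\mathcal{Y}_n\to\F$, and receives its value at $Y_n$. These choices depend on the request, the seed, and earlier responses. For every request, seed and $\X$, the user must stop and output $\phi_1(\X),\ldots,\phi_B(\X)$. The \emph{download} $D$ is the expected number of steps, maximized over requests, and the \emph{rate} is
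\begin{equation}
R=KLB/D.
\end{equation}
\end{definition}

The \emph{view} $V_\T$ of a set $\T\subseteq[N]$ is the ordered list of the triples (server, query, response) involving servers of $\T$. Once the request and seed are fixed, it is a function of $\X$.

\begin{definition}\label{def:privacy}
A scheme is \emph{$T$-private} if for every $\T$ with $|\T|\leq T$, the random function $\X\mapsto V_\T$ has the same distribution for all requests.
\end{definition}

\subsection{Comparison with Earlier Models}

The model of \cite{karpuk} has $L=1$, a linear code, and queries fixed in advance. Applying the same function to many rows is standard \cite{sjpc,obead,zhu}, and interactive queries are as in \cite{sjmulti}. PIR is the case in which the $\phi_b$ are coordinate functions. Downloading all the data gives the vanishing rate $B/M$.

When the queries are fixed in advance, Definition \ref{def:privacy} is the usual condition that the queries sent to $\T$ are independent of the request. For interactive schemes it is stronger than the condition of \cite{sjmulti}. In particular, a random request is independent of $(\X,V_\T)$, so privacy holds even against servers which know all of the data.

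\subsection{From Evaluation to Private Evaluation}

We say that a set $I$ of servers \emph{evaluates with download $D_0$} if there is a deterministic procedure which, given any $\rho\in\mathcal{F}$, finds $\rho(\X)$ from at most $D_0$ queries to $I$. The procedure may use information downloaded beforehand by queries which do not depend on the request. No privacy is required of it. The next lemma is the replicated scheme of \cite{karpuk}, with sets of servers acting as replicas as in \cite{fvy,zg}.

\begin{lemma}\label{lem:share}
Suppose that each of $I_1,\ldots,I_m$ evaluates with download $D_0$, and that any $T$ servers meet at most $\tau<m$ of these sets. Then for some $B$ depending only on $m$, $\tau$ and $q$, there is a $T$-private scheme which downloads at most $BmD_0/(m-\tau)$ symbols beyond the preliminary ones. If $\tau=m-1$, one can take $B=1$.
\end{lemma}
\begin{IEEEproof}
Choose an extension $\K/\F$, of degree $a$, over which there is an $[m,\tau]$ MDS code $\mathcal{D}$. If $\tau=m-1$, take $a=1$. Let $B=a(m-\tau)$, and regard the request as $m-\tau$ functions $\tilde\phi_j:\Sigma\to\K$. Put $\tilde\phi_j=0$ for $j>m-\tau$.

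For each $x\in\Sigma$ draw an independent uniform codeword $(\psi_1(x),\ldots,\psi_m(x))\in\mathcal{D}$, and set $\rho_j=\psi_j+\tilde\phi_j$. The set $I_j$ evaluates the $a$ coordinates of $\rho_j$. At each record $x$, the last $\tau$ values $\rho_j(x)$ determine the codeword, and thus all $\tilde\phi_j(x)$.

The function $\X\mapsto V_\T$ is determined by those $\rho_j$ for which $I_j$ meets $\T$. There are at most $\tau$ of them, so they are independent and uniform for every request.
\end{IEEEproof}

\section{$T$-Private Computation with a Systematic Code}

\subsection{Scheme Construction}\label{sec:main}

Let $N\geq K+T$ and $\Lambda=M^2q^M$. Take an $[N,K]$ word code over $\sym(\Lambda)$ with the width $d$ and cost $w$ of Proposition \ref{prop:word}, and put $L=d\Lambda$.

Cut each column of $\X$ into $d$ \emph{segments} of length $\Lambda$, and fix an ordering of $\Sigma$. Every segment $\mathbf{z}$ can be written as
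\begin{equation}
\mathbf{z}=g(\mathbf{z})\cdot\mathbf{s}(\mathbf{z}),
\end{equation}
where $\mathbf{s}(\mathbf{z})$ is sorted and $g(\mathbf{z})\in\sym(\Lambda)$ is chosen by a fixed rule. The list $\mathbf{s}(\mathbf{z})$ is determined by the \emph{histogram} of $\mathbf{z}$, which gives the multiplicity of each element of $\Sigma$. A histogram occupies
\begin{equation}\label{hist}
q^M\lceil\log(\Lambda+1)\rceil=O(\Lambda/M)
\end{equation}
symbols.

Let $c_k\in\sym(\Lambda)^d$ list the permutations $g(\mathbf{z})$ of the segments of column $k$, and extend $(c_1,\ldots,c_K)$ to a codeword $(c_1,\ldots,c_N)$. Server $k\leq K$ stores column $k$, from which it can compute $c_k$. Server $n>K$ stores $c_n$ and the histograms of all $Kd$ segments.

In a \emph{call} to server $n$, the user sends a vector $\mathbf{v}\in\F^\Lambda$ and names an entry $g$ of $c_n$ and a sign. The server returns $g^{\pm1}\cdot\mathbf{v}$. A call thus amounts to $\Lambda$ queries, although describing $g$ takes about $\Lambda M$ symbols.

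The user begins by downloading the histograms from server $N$. A $K$-subset $I$ can then evaluate any $\rho$ as follows. For each segment $\mathbf{z}$, the word code supplies a factorization $g(\mathbf{z})=\pi_t\cdots\pi_1$ with $t\leq w$, where each $\pi_i$ is a prescribed entry held by $I$ or the inverse of one. The user computes $\mathbf{v}_0=\rho(\mathbf{s}(\mathbf{z}))$ and obtains $\mathbf{v}_i=\pi_i\cdot\mathbf{v}_{i-1}$ by successive calls. By (\ref{commute}),
\begin{equation}\label{transport}
\mathbf{v}_t=g(\mathbf{z})\cdot\rho(\mathbf{s}(\mathbf{z}))=\rho(\mathbf{z}).
\end{equation}
The scheme is obtained by applying Lemma \ref{lem:share} to all $m=\binom{N}{K}$ subsets, with $\tau=m-1$.

\subsection{Correctness, Privacy, and Rate}

\begin{theorem}\label{thm:main}
Let $N\geq K+T$. The above code, with $L=\Theta(M^2q^M)$, is systematic and asymptotically MDS, with excess $O(\log M)$. The above interactive scheme has $B=1$, is $T$-private, and computes every $\phi\in\mathcal{F}$ with rate
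\begin{equation}
R\geq\frac{1}{w\binom{N}{K}}-O(1/M),
\end{equation}
where $w\leq2^{2^{O(N^2)}}$ depends only on $N$ and $K$. The corresponding bound on the download holds for every $\X$.
\end{theorem}
\begin{IEEEproof}
We have $\log\Lambda!\leq\Lambda(M+2\log M)$. Together with (\ref{hist}), this gives $E\leq2\log M+O(1/M)$. The first $K$ servers hold $\X$. Any other $K$ servers determine all the permutations through the word code, and one of them holds the histograms, so they also determine $\X$.

By (\ref{transport}), each $K$-subset evaluates with download $wKL$. Since $N\geq K+T$, any $T$ servers miss at least one $K$-subset, so the choice $\tau=m-1$ is valid. Lemma \ref{lem:share} gives correctness, privacy, and a download of at most $\binom{N}{K}wKL+O(L/M)$.
\end{IEEEproof}

The size of $w$ comes from Proposition \ref{prop:word}. Simpler codes give much better constants.

\begin{example}\label{ex:parity}
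Let $N=K+1$, $T=1$ and $d=1$, and let $g_k$ be the permutation of column $k$. The last server stores $y=g_1\cdots g_K$ and the histograms. For each $k$ the user draws a fresh uniform $\psi\in\mathcal{F}$, and has server $k$ evaluate $\psi+\phi$ on its column. The values of $\psi$ on that column are obtained with $K$ calls to the other servers, through
\begin{equation}
g_k=g_{k-1}^{-1}\cdots g_1^{-1}\,y\,g_K^{-1}\cdots g_{k+1}^{-1}.
\end{equation}
The rate tends to $1/(K+1)=1-K/N$. Thus one parity server suffices for all functions, whereas (\ref{barrier}) asks for $K$ parity servers already when $G=2$.
\end{example}

\begin{example}\label{ex:grid}
For general $T$ and $a\geq2$, index $K=a^T$ columns by the grid $[a]^T$. Add a parity server as in Example \ref{ex:parity} for every axis-parallel line, following the cubic construction of \cite{fvy}. Each column can then be evaluated by $T+1$ disjoint sets of servers, one of size $1$ and $T$ of size $a$. For each column, write $\phi$ as a fresh random sum of $T+1$ functions and give one to each set. Any $T$ servers miss one of the sets, so this is $T$-private. The code is not MDS for $T\geq2$, but its overhead tends to $1+T/a$ and the rate tends to $1/(aT+1)$.
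\end{example}

\subsection{Remarks on Upload Cost and Data Length}

A call is specified by $\Lambda+O(1)$ symbols, so the upload has the same order as the download. Running the evaluations in parallel takes at most $w+1$ rounds.

The construction needs $L$ to exceed the number $q^M$ of possible records. This is a real restriction, although it is also the range in which one can neglect the $q^M$ symbols needed to upload a single element of $\mathcal{F}$. Large $L$ alone does not explain the result, since Theorem \ref{thm:linear} below holds for every $L$.

\section{Private Computation at the PIR Rate}

In the previous section the intermediate vectors $\mathbf{v}_i$ are discarded. We now arrange that every call returns values that the user wants. The resulting codes are no longer systematic.

\subsection{Scheme Construction}

Take a multigraph on the vertices $0,1,\ldots,Kd$, and assign $d$ of its edges to each server. Put $\Lambda=M^4q^M$ and $L=d\Lambda$, and cut $\X$ into segments $\mathbf{z}_1,\ldots,\mathbf{z}_{Kd}$ of length $\Lambda$. Let $\mathbf{s}$ be a fixed public list containing each element of $\Sigma$ exactly $M^4+M^3$ times. Its length is $\Lambda'=(1+1/M)\Lambda$.

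Call $\X$ \emph{typical} if no segment contains any record more than $M^4+M^3$ times. Each multiplicity is binomial with mean $M^4$, so the Chernoff bound gives
\begin{equation}\label{chernoff}
\Pr(\X\text{ is not typical})\leq Kd\,q^M\exp(-M^2/3).
\end{equation}

If $\X$ is typical, choose $g_a\in\sym(\Lambda')$ such that $g_a\cdot\mathbf{s}$ begins with $\mathbf{z}_a$, and let $g_0$ be the identity. Orient the edges arbitrarily. The owner of an edge from $a$ to $b$ stores $g_bg_a^{-1}$. If $\X$ is not typical, it stores $\mathbf{z}_b-\mathbf{z}_a$ instead, where $\mathbf{z}_0=\mathbf{0}$. Each server also stores a flag saying which case holds. In both cases, $K$ servers whose edges form a spanning tree are an information set. As $\log\Lambda'!\leq\Lambda(M+O(\log M))$, the excess is $O(\log M)$.

The user first reads the flag from server $1$. If $\X$ is not typical, the user downloads the contents of a fixed information set. Otherwise, $K$ servers owning a spanning tree evaluate $\rho$ as follows. The user knows $g_0\cdot\rho(\mathbf{s})$. One call to the owner of an edge between $a$ and $b$ converts $g_a\cdot\rho(\mathbf{s})$ into $g_b\cdot\rho(\mathbf{s})$, which by (\ref{commute}) begins with $\rho(\mathbf{z}_b)$. Working outwards from vertex $0$, the user finds $\rho(\X)$ with download
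\begin{equation}\label{tight}
D_0=Kd\Lambda'=(1+1/M)KL.
\end{equation}
We then apply Lemma \ref{lem:share} to a family of such sets of servers.

\subsection{Achievable Rates}

\begin{theorem}\label{thm:rate}
The following hold with $L=\Theta(M^4q^M)$, excess $O(\log M)$, a constant block length, and interactive schemes for all requests in $\mathcal{F}^B$. Downloads are averaged over uniform $\X$.
\begin{itemize}
\item[(i)] For all $N>K$ there is a code in which any $K$ cyclically consecutive servers form an information set, with a $1$-private scheme of rate $1-K/N-O(1/M)$.
\item[(ii)] For $K=2$ and all $N\geq T+2$ there is an asymptotically MDS code with a $T$-private scheme of rate
\begin{equation}
\frac{(N-T)(N-T-1)}{N(N-1)}-O(1/M).
\end{equation}
For $T=1$ this is $1-2/N-O(1/M)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
On data which is not typical, the queries do not depend on the request, so the privacy argument of Lemma \ref{lem:share} is unaffected. By (\ref{chernoff}), such data contributes $o(L/M)$ to $D$. Hence (\ref{tight}) gives the rate $1-\tau/m-O(1/M)$.

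For (i), use Proposition \ref{prop:trees}(i) with $d=1$ and the $m=N$ cyclic intervals of length $K$. Each server lies in $\tau=K$ of them. For (ii), use Proposition \ref{prop:trees}(ii) with $d=(p-1)/2$ and all $m=\binom{N}{2}$ pairs of servers. Here $m-\tau=\binom{N-T}{2}$.
\end{IEEEproof}

When $K$ divides $N$, the rate in (i) can also be reached by replicating each column. When $N<2K$, no linear code which encodes rows separately achieves even a non-vanishing rate with this much storage, by Theorem \ref{thm:linear}.

\section{Converse Bounds}

\subsection{Optimality of the Number of Servers and of the Rate}

The two bounds of this subsection are known for non-interactive PIR from linear MDS codes \cite{bu,sjmds}. We need them for interactive schemes and for non-linear codes with positive excess.

Split the coordinates of a record into $\lfloor M/B\rfloor$ disjoint groups of size $B$, ignoring any remainder. Let the user request the coordinate functions in a uniformly random group $\theta$. The possible outputs $W_1,W_2,\ldots$ are independent, each of entropy $KLB$, and we write $W=W_\theta$. Let $\Pi$ consist of $\theta$, $r$ and all responses. Let $D_n$ be the expected number of queries to server $n$, so that $\sum_nD_n\leq D$. The only consequence of privacy used here is that $\theta$ is independent of $(\X,V_\T)$.

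\begin{lemma}\label{lem:account}
Let $S$ be a finite random variable such that $(\X,S)$ is independent of $(\theta,r)$. There are numbers $0\leq\delta_n\leq D_n$ such that, for every $\T\subseteq[N]$,
\begin{equation}
\sum_{n=1}^N\delta_n=I(\Pi;\X|S),\qquad
\sum_{n\in\T}\delta_n\leq I(V_\T;Y_\T|S).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given $(\theta,r,S)$, the responses trace a path in a $q$-ary tree. The entropy of this path is the sum, over internal nodes, of the probability of reaching the node times the entropy of the response there. Let $\delta_n$ be the contribution of the nodes at which server $n$ is queried, averaged over $(\theta,r,S)$. Then $\delta_n\leq D_n$, and $\sum_n\delta_n=H(\Pi|\theta,r,S)=I(\Pi;\X|S)$.

Now expand $I(V_\T;Y_\T|S)$ along the view by the chain rule, and keep only the terms belonging to responses. A response is determined by its query and $Y_\T$, so its term is its entropy given $S$ and the preceding part of the view. Conditioning further on everything the user knows at that step can only reduce this entropy, and the reduced terms sum to $\sum_{n\in\T}\delta_n$.
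\end{IEEEproof}

\begin{theorem}\label{thm:converse}
Consider codes of excess $E=o(M)$, with any $L$, and $T$-private interactive schemes with fixed $B$.
\begin{itemize}
\item[(i)] If $N<K+T$, then $R=O(1/M)$.
\item[(ii)] If any $K$ cyclically consecutive servers form an information set, then $R\leq1-K/N+o(1)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(i) Let $S=(Y_1,\ldots,Y_{K-1})$, and let $\T$ consist of the remaining servers, so that $|\T|\leq T$. Lemma \ref{lem:account} gives $\delta_n=0$ for $n<K$, and then $I(\Pi;\X|S)\leq I(V_\T;\X|S)$. Since $V_\T$ is a function of $\Pi$, we get $I(\Pi;\X|S,V_\T)=0$. Correctness then gives $H(W|\theta,S,V_\T)=0$. By privacy, every one of $W_1,W_2,\ldots$ is a function of $(S,V_\T)$. Hence
\begin{align*}
D&\geq I(V_\T;\X|S)\\
&\geq KL(M-B)-(K-1)L(M+E)=\Omega(LM).
\end{align*}

(ii) We may pass to a subsequence on which $R$ is bounded away from zero, so that $D=O(L)$. It suffices to prove that
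\begin{equation}\label{outside}
\sum_{n\notin I}D_n\geq KLB-o(L)
\end{equation}
for each information set $I$, because summing over the $N$ cyclic intervals gives $(N-K)D\geq NKLB-o(L)$. Relabel so that $I=[K]$, and put $Z_n=(\theta,W,Y_1,\ldots,Y_{n-1})$.

For $\bj=(j_1,\ldots,j_K)$, let $S(\bj)$ consist of $j_n$ copies of $V_n$ for each $n\leq K$, each taken from its own independent run on the same $\X$. Then
\begin{equation}\label{sinfo}
I(S(\bj);\X)\leq D\sum_nj_n .
\end{equation}
For $S=S(\bj)$ define
\begin{align*}
F_n(\bj)&=I(Y_n;Z_n|S),\\
\Delta_n(\bj)&=I(V_n;Y_n|Z_n,S)-I(V_n;Y_n|S).
\end{align*}
By correctness, the chain rule, and Lemma \ref{lem:account},
\begin{align}
\sum_{n=1}^N\delta_n&=H(W|\theta,S)+\sum_{n\leq K}I(\Pi;Y_n|Z_n,S)\nonumber\\
&\geq H(W|\theta,S)+\sum_{n\leq K}\bigl(\delta_n+\Delta_n(\bj)\bigr).\label{chain}
\end{align}
We will find $\bj$ for which no $\Delta_n(\bj)$ is much below zero, using two facts.

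First, $\Delta_n$ is an increment of $F_n$. Indeed, the chain rule gives $\Delta_n=I(Y_n;Z_n|S,V_n)-I(Y_n;Z_n|S)$. By privacy $V_n$, $\theta$ and $S$ are independent given $\X$, so $V_n$ acts as one more copy, and
\begin{equation}\label{increment}
\Delta_n(\bj)=F_n(\bj+\mathbf{e}_n)-F_n(\bj),
\end{equation}
where $\mathbf{e}_n$ is the $n^{th}$ unit vector. Since $[K]$ is an information set, $I(Y_n;Y_1,\ldots,Y_{n-1})\leq KLE$. Therefore
\begin{equation}\label{fbound}
0\leq F_n(\bj)\leq KLE+KLB+I(S(\bj);\X).
\end{equation}

Second, for any function $Z$ of $(\X,\theta)$, the quantity
\[
I(V_n;\X|Z,S(\bj))=H(V_n|Z,S(\bj))-H(V_n|\X)
\]
lies in $[0,D]$ and is non-increasing in $\bj$. Each $\Delta_n$ is a signed sum of four such quantities, with $Z$ trivial or equal to $Y_n$, $Z_n$ or $(Z_n,Y_n)$. Let $f(\bj)$ be the unsigned sum of all $4K$ of them.

Fix an integer $\kappa\geq2$, and let $\mathbf{1}$ be the all-ones vector. Among the values $t=\kappa^i\lceil1+E\rceil$ with $0\leq i<\kappa$, there is one with $f(t\mathbf{1})-f(\kappa t\mathbf{1})\leq4KD/\kappa$. For all $\bj$ between $t\mathbf{1}$ and $\kappa t\mathbf{1}$, the value $\Delta_n(\bj)$ is then within $4KD/\kappa$ of $\Delta_n(t\mathbf{1})$. Summing (\ref{increment}) over $\bj=t\mathbf{1}+s\mathbf{e}_n$ for $0\leq s<(\kappa-1)t$ yields
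\[
-F_n(t\mathbf{1})\leq(\kappa-1)t\bigl(\Delta_n(t\mathbf{1})+4KD/\kappa\bigr).
\]
By (\ref{sinfo}) and (\ref{fbound}), $F_n(t\mathbf{1})=O(Lt)$. Thus $\Delta_n(t\mathbf{1})\geq-O(L/\kappa)$, with a constant independent of $\kappa$.

Finally, take $S=S(t\mathbf{1})$. Since $t=o(M)$ and $W_1,W_2,\ldots$ are independent,
\[
H(W|\theta,S)\geq KLB-\frac{I(S;\X)}{\lfloor M/B\rfloor}=KLB-o(L).
\]
So (\ref{chain}) gives $\sum_{n>K}D_n\geq KLB-o(L)-O(L/\kappa)$. As $\kappa$ is arbitrary, (\ref{outside}) follows.
\end{IEEEproof}

By Theorems \ref{thm:main} and \ref{thm:converse}, asymptotically MDS storage can support $T$-private computation of all functions at a non-vanishing rate if and only if $N\geq K+T$. By Theorems \ref{thm:rate} and \ref{thm:converse}, the best asymptotic rate for $T=1$ over the codes of Theorem \ref{thm:converse}(ii) is exactly $1-K/N$. The same is true over asymptotically MDS codes when $K=2$ or $N=K+1$.

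\subsection{Limits of Linear Storage Codes}

A code is \emph{linear} if each $Y_n$ is an $\F$-linear function of $\X$, whose kernel we denote by $\mathcal{Z}_n$. It is \emph{row-wise linear} if $Y_n$ consists of one linear function of each row of $\X$. These functions may be vector-valued and may vary with the row. The codes of \cite{karpuk,obead}, and those of \cite{rk,zhu} without data secrecy, are of this kind.

Our argument uses the method of Babai, Nisan and Szegedy \cite{bns}, with the colluding servers in the role of the helper of \cite{bhk}. Let $\mathcal{N}$ be a non-empty set of servers. For $n\in\mathcal{N}$, let $f_n$ be a complex function of $\X$ with $|f_n|\leq1$ which is invariant under translation by $\mathcal{Z}_n$. Let $\chi$ be a non-trivial additive character of $\F$. For every $\F$-valued function $\Psi$ of $\X$,
\begin{multline}\label{cube}
\Bigl|\Ex\,\chi(\Psi(\X))\prod_{n\in\mathcal{N}}f_n(\X)\Bigr|^{2^{|\mathcal{N}|}}\\
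\leq\Ex\,\chi\Bigl(\sum_{\omega\subseteq\mathcal{N}}(-1)^{|\omega|}\Psi\bigl(\X+\textstyle\sum_{n\in\omega}z_n\bigr)\Bigr),
\end{multline}
where the $z_n\in\mathcal{Z}_n$ are independent and uniform, and the right side is real and non-negative. This follows from one application of Cauchy--Schwarz for each $n$. That application removes $f_n$ and replaces every other factor $f$ by $f(\X)\overline{f(\X+z_n)}$, which keeps its invariance.

\begin{lemma}\label{lem:linear}
Fix $\gamma>0$, and consider a linear code. Let $\T\neq[N]$ have at most $T$ elements, and let $\mathcal{P}$ be a non-empty set of positions in $\X$. Suppose that for each $n\notin\T$, the projection of $\mathcal{Z}_n$ onto the records in $\mathcal{P}$ is a product $\prod_{i\in\mathcal{P}}U_{n,i}$ of subspaces of $\Sigma$ of dimension at least $\gamma M$. Then every $T$-private scheme has $D=\Omega(|\mathcal{P}|\sqrt{M})$.
\end{lemma}
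\begin{IEEEproof}
Put $\mathcal{N}=[N]\setminus\T$ and $J=\lfloor\sqrt{M}\rfloor$. We first choose hard functions. Draw $\phi_1,\ldots,\phi_J\in\mathcal{F}$ independently and uniformly. For $\mu\in\F^J$, write $\phi_\mu=\sum_j\mu_j\phi_j$ and
\[
\beta_i(\mu)=\Ex\,\chi\Bigl(\sum_{\omega\subseteq\mathcal{N}}(-1)^{|\omega|}\phi_\mu\bigl(x+\textstyle\sum_{n\in\omega}u_n\bigr)\Bigr)\in[0,1],
\]
where the average is over $x\in\Sigma$ and $u_n\in U_{n,i}$. If $\mu\neq0$, then $\phi_\mu$ is uniform. The character then has mean zero over the choice of functions unless some non-empty sum of the $u_n$ vanishes, and this has probability at most $2^Nq^{-\gamma M}$. So $\sum_{\mu\neq0}\beta_i(\mu)$ has mean at most $2^Nq^{J-\gamma M}$. By Markov's inequality, for large $M$ we can fix the functions so that at least half of the $i\in\mathcal{P}$ satisfy
\begin{equation}\label{beta}
\beta_i(\mu)\leq q^{-\gamma M/2}\quad\text{for all }\mu\neq0.
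\end{equation}
Discard the other positions, and let $P$ be the number remaining. Write $x_i$ for the record at position $i$, and put $\Theta(\X)=(\phi_j(x_i))_{i,j}\in\F^{P\times J}$.

Next, run the scheme $J$ times, with request $(\phi_j,0,\ldots,0)$ in run $j$. By Definition \ref{def:privacy}, the seeds can be coupled so that the function $\X\mapsto V_\T$ is the same in all runs. Fix such seeds for which the total download, averaged over $\X$, is at most $JD$. For at least half of all $\X$ the total is at most $2JD$, and then the common string of responses of $\T$ has length at most $2D$. Pad this string with zeros. Some padded string $\mathbf{a}$ then occurs, with total download at most $2JD$, for a fraction at least $q^{-2D}/2$ of all $\X$.

Now simulate the $J$ runs without $\T$, reading its responses in each run from $\mathbf{a}$. Stop with output zero if a step is undefined or if more than $2JD$ steps are needed. The result is a guess $O(\X)$ which equals $\Theta(\X)$ with probability at least $q^{-2D}/2$. It is computed by a decision tree with at most $q^{2JD}$ leaves, and the indicator of each leaf is a product $\prod_{n\in\mathcal{N}}f_n$ as in (\ref{cube}).

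By orthogonality of characters,
\[
\Pr(O=\Theta)=\Ex_{\boldsymbol{\mu}}\Ex_{\X}\,\chi\bigl(\langle\boldsymbol{\mu},\Theta(\X)-O(\X)\rangle\bigr),
\]
with $\boldsymbol{\mu}$ uniform in $\F^{P\times J}$. More than half of the rows $\boldsymbol{\mu}_i$ vanish with probability at most $2^Pq^{-JP/2}$. For any other $\boldsymbol{\mu}$, apply (\ref{cube}) on each leaf with $\Psi=\langle\boldsymbol{\mu},\Theta\rangle$. By the product hypothesis, the right side of (\ref{cube}) is $\prod_i\beta_i(\boldsymbol{\mu}_i)$, which is at most $q^{-\gamma MP/4}$ by (\ref{beta}). Altogether,
\[
\tfrac12q^{-2D}\leq2^Pq^{-JP/2}+q^{2JD-\gamma MP/2^{N+2}}.
\]
Hence either $2D+2\geq(J/2-1)P$, or $(2J+2)D+2\geq\gamma MP/2^{N+2}$. In both cases $D=\Omega(P\sqrt{M})$.
\end{IEEEproof}

\begin{theorem}\label{thm:linear}
Let $N>T$, and fix $0<\epsilon\leq1$. Suppose that the code is either
\begin{itemize}
\item[(i)] systematic, linear and MDS, with $K\geq2$, or
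\item[(ii)] row-wise linear, with overhead at most $T+1-\epsilon$.
\end{itemize}
Then, for any $L$ and fixed $B$, every interactive scheme for all requests in $\mathcal{F}^B$ which is $T$-private in the sense of Definition \ref{def:privacy} has rate $O(M^{-1/2})$.
\end{theorem}
\begin{IEEEproof}
In case (i), the contents of any two servers are independent. So for $n\neq1$, the kernel $\mathcal{Z}_n$ projects onto the whole first column. Apply Lemma \ref{lem:linear} to this column, with $\T=\{1\}$ and $\gamma=1$.

In case (ii), let $U_{n,i}$ be the projection of $\mathcal{Z}_n$ onto the record at position $i$. Put $\gamma=\epsilon/(2T+2)$, and call $n$ \emph{heavy} for $i$ if $\dim U_{n,i}<\gamma M$. Since $\mathcal{Z}_n\subseteq\prod_iU_{n,i}$, we have $\sum_i(M-\dim U_{n,i})\leq\log|\mathcal{Y}_n|$. The average number of heavy servers per position is therefore at most
\[
\frac{T+1-\epsilon}{1-\gamma}=\frac{(T+1)(1-2\gamma)}{1-\gamma}\leq(T+1)(1-\gamma).
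\]
So at least $\gamma KL$ positions have at most $T$ heavy servers. At least $\gamma L/2^N$ of these lie in a single column and have the same set $\T$ of heavy servers. They lie in distinct rows, so the projection of each $\mathcal{Z}_n$ onto them is a product, and Lemma \ref{lem:linear} applies.
\end{IEEEproof}

Overhead $T+1$ suffices for a linear code, by replication and the first scheme of \cite{karpuk}. Thus for arbitrary functions at a non-vanishing rate, the infimum of the overhead is $T+1$ over row-wise linear codes, while Example \ref{ex:grid} shows that it is $1$ over all codes.

\section{Conclusions and Future Work}

By storing products of sorting permutations and querying interactively, one can privately compute arbitrary functions on a sufficiently long coded database with no more servers than PIR requires. Without collusion, one can also match the asymptotic PIR rate at asymptotically the same storage per server.

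Several questions remain. For $K,T\geq2$ our rates fall short of the PIR rate $1-(K+T-1)/N$, and by an enormous factor in Theorem \ref{thm:main}. Cheaper word codes would narrow this gap directly. For $T=1$, $K\geq3$ and $N\geq K+2$, we do not know whether $1-K/N$ can be reached with an asymptotically MDS code. We have not shown that interaction or exponentially large $L$ is necessary, and it would be especially useful to overcome (\ref{barrier}) for fixed $G$ with $L$ polynomial in $M$. Finally, Theorem \ref{thm:linear} leaves open general linear codes which mix rows, as well as interactive schemes which satisfy only the weaker privacy condition of \cite{sjmulti}.

\begin{thebibliography}{99}

\bibitem{chor}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.

\bibitem{sjpc}
H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' arXiv:1710.11098.

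\bibitem{miro}
M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' arXiv:1711.04677.

\bibitem{bu}
K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from coded databases,'' arXiv:1609.08138.

\bibitem{fghk}
R.~Freij-Hollanti, O.~W. Gnilke, C.~Hollanti, and D.~A. Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~1, no.~1, 2017.

\bibitem{karpuk}
D.~Karpuk, ``Private computation of systematically encoded data with colluding servers,'' in \emph{Proc. IEEE ISIT}, 2018, arXiv:1801.02194.

\bibitem{rk}
N.~Raviv and D.~A. Karpuk, ``Private polynomial computation from Lagrange encoding,'' arXiv:1812.04142.

\bibitem{obead}
S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Private function computation for noncolluding coded databases,'' arXiv:2003.10007.

\bibitem{zhu}
J.~Zhu, Q.~Yan, X.~Tang, and S.~Li, ``Symmetric private polynomial computation from Lagrange encoding,'' arXiv:2010.09326.

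\bibitem{lcc}
Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019.

\bibitem{sjmulti}
H.~Sun and S.~A. Jafar, ``Multiround private information retrieval: Capacity and storage overhead,'' arXiv:1611.02257.

\bibitem{fvy}
A.~Fazeli, A.~Vardy, and E.~Yaakobi, ``Codes for distributed PIR with low storage overhead,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{zg}
Y.~Zhang and G.~Ge, ``A general private information retrieval scheme for MDS coded databases with colluding servers,'' arXiv:1704.06785.

\bibitem{chaum}
D.~Chaum, ``Untraceable electronic mail, return addresses, and digital pseudonyms,'' \emph{Commun. ACM}, vol.~24, no.~2, 1981.

\bibitem{lwz}
S.~Laur, J.~Willemson, and B.~Zhang, ``Round-efficient oblivious database manipulation,'' in \emph{Proc. Information Security Conference}, 2011.

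\bibitem{cy}
T.~H. Chan and R.~W. Yeung, ``On a relation between information inequalities and group theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~7, 2002.

\bibitem{ddb}
Y.~Desmedt, G.~Di~Crescenzo, and M.~Burmester, ``Multiplicative non-abelian sharing schemes and their application to threshold cryptography,'' in \emph{Proc. ASIACRYPT}, 1994.

\bibitem{cdl}
M.~Chapman, I.~Dinur, and A.~Lubotzky, ``Non-commutative error correcting codes and proper subgroup testing,'' arXiv:2406.17372.

\bibitem{sg}
C.~W. Sung and X.~Gong, ``A ZigZag-decodable code with the MDS property for distributed storage systems,'' in \emph{Proc. IEEE ISIT}, 2013.

\bibitem{rsr}
K.~V. Rashmi, N.~B. Shah, and K.~Ramchandran, ``A piggybacking design framework for read- and download-efficient distributed storage codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017.

\bibitem{ht}
H.~D.~L. Hollmann and L.~M. G.~M. Tolhuizen, ``Optimal codes for correcting a single (wrap-around) burst of erasures,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~9, 2008.

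\bibitem{xbbw}
L.~Xu, V.~Bohossian, J.~Bruck, and D.~G. Wagner, ``Low-density MDS codes and factors of complete graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, 1999.

\bibitem{sjmds}
H.~Sun and S.~A. Jafar, ``Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{bns}
L.~Babai, N.~Nisan, and M.~Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, vol.~45, no.~2, 1992.

\bibitem{bhk}
L.~Babai, T.~P. Hayes, and P.~G. Kimmel, ``The cost of the missing bit: Communication complexity with help,'' \emph{Combinatorica}, vol.~21, no.~4, 2001.

\end{thebibliography}

\end{document}
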